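\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}

\title{The Price of Adaptivity \\ in Non-Smooth Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the cost of not knowing the distance $R$ to the solution when a Lipschitz convex problem with a functional constraint must be solved in $N$ first-order oracle calls. The error is the larger of the objective gap and the constraint violation. For any prescribed dependence of the error on $R$ and on the Lagrange multiplier, the best attainable worst-case guarantee is found up to an absolute constant, in Euclidean spaces of dimension at least $4N+5$ and for $|\ln R|\le N/20$. In this setting an unknown distance costs only a constant factor without the constraint. With the constraint, no bound of the form $C(R)/\sqrt N$ is attainable. If the starting point is strictly feasible with unit margin, the best exponent in a bound $O(R^a/\sqrt N)$ is the golden ratio. The upper bounds extend to arbitrary norms and, with logarithmic losses and exact constraint values, to bounded stochastic subgradients.
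\end{abstract}

\section{Introduction}

Switching subgradient methods \cite{Polyak}, \cite{NY} are a basic tool for non-smooth convex problems with functional constraints. With unit Lipschitz constants and a known distance $R$ to the solution, they bring both the objective gap and the constraint violation to $O(R/\sqrt N)$ in $N$ steps, with no constraint qualification. The adaptive Mirror Descent (MD) of Bayandina \cite{Bayandina}, see also \cite{BDGST}, needs no Lipschitz constant and uses $R$ only in its stopping rule. It does need a target accuracy, as do the level methods of \cite{DLL}, and the accuracy that suits a given budget $N$ depends on $R$.

Without constraints this is a small obstacle, since one can try several accuracies and keep the best point. For $R\in[1,\rho]$ and an exact oracle, bisection loses only a factor $O(\sqrt{\log\log\rho})$ \cite{CH22}, and nothing is lost if exact line searches are free \cite{DT}. The unavoidable factor is called the price of adaptivity in \cite{CH24}. The polynomial lower bounds on it in \cite{CH24}, \cite{AK}, \cite{KJ} rely on noise. We are not aware of earlier lower bounds caused by a constraint.

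In this paper, the price is found up to an absolute constant for every prescribed dependence of the error on $R$ and on the Lagrange multiplier $\Lambda$ (Theorem~\ref{th_main}). The upper bound is attained by a deterministic method for $|\ln R|\le N/20$. The lower bound holds for randomized methods in Euclidean spaces of dimension at least $4N+5$. In this setting the result has three consequences.
\begin{itemize}
\item For $R\in[1,\rho]$ the price is of order $1$ without the constraint, $\min\{\rho,\sqrt N\}$ with it, and $\min\{\sqrt\rho,\sqrt N\}$ if the starting point satisfies it with unit margin.
\item From such a starting point the error $O(R^a/\sqrt N)$ is attainable for $R\ge1$ if and only if $a\ge(1+\sqrt5)/2$.
\item No bound $C(R)/\sqrt N$ or $C(\Lambda)R/\sqrt N$ is attainable, whatever the function $C$. A bound $C(\Lambda)R\ln(eR)/\sqrt N$ for $R\ge1$ is attainable, but only with $C$ at least exponential in $\Lambda$.
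\end{itemize}

Section II fixes the notation. Section III presents the deterministic method and Section IV the lower bound. Section V combines them. Section VI gives an MD method with a high probability bound for a stochastic oracle.

\section{Preliminaries and Problem Statement}

Let $E$ be an $n$-dimensional space with a norm $\lVert\cdot\rVert$ and the conjugate norm $\lVert\cdot\rVert_*$. Let $\mathcal X\subset E$ be a closed convex set containing the starting point $0$. For convex $f,g:\mathcal X\to\mathbb R$ consider the problem
\begin{equation}\label{problem}
f(x)\rightarrow\min_{x\in\mathcal X},\qquad \mathrm{s.t.}\quad g(x)\le0 .
\end{equation}
Several constraints are covered by taking their maximum. We assume that a solution $x_*$ exists, write $f_*=f(x_*)$, and put
$$\err(x)=\max\{f(x)-f_*,\ g(x)\}\ge0 .$$

An oracle call at $x\in\mathcal X$ returns $f(x)$, $g(x)$ and subgradients $\nabla f(x)$, $\nabla g(x)$ of conjugate norm at most $M$. The choice of subgradients is part of the problem. A method makes at most $N$ calls and returns one point of $\mathcal X$.

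For $R\ge0$ and $\Lambda\in[1,\infty]$, let $\mathcal P(R,\Lambda)$ be the class of problems that have a solution with $\lVert x_*\rVert\le R$ and satisfy
\begin{equation}\label{mult}
f(x)\ge f_*-\Lambda g(x)\quad\text{whenever } g(x)>0 .
\end{equation}
This condition holds if there is a Lagrange multiplier not exceeding $\Lambda$, and it is void for $\Lambda=\infty$. For $\sigma\ge0$, let $\mathcal P_\sigma(R,\Lambda)$ be the subclass with $g(0)\le-\sigma$. If $\sigma>0$, then
\begin{equation}\label{slater}
\mathcal P_\sigma(R,\infty)=\mathcal P_\sigma\big(R,\max\{1,MR/\sigma\}\big).
\end{equation}
Indeed, if $g(x)=t>0$, the point $\sigma x/(\sigma+t)$ is feasible, so convexity gives $\sigma(f_*-f(x))\le t(f(0)-f_*)\le tMR$.

Let $\mathcal B$ be the unit ball. Let $d:\mathcal B\to\mathbb R$ be a continuously differentiable, $1$-strongly convex distance generating function with
$$0=d(0)\le d(v)\le\omega/2,\qquad v\in\mathcal B .$$
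Necessarily $\omega\ge1$, and for the Euclidean norm we take $\omega=1$.

The set $\mathcal X$ is handled as in \cite{CO}. Let $\pi(x)$ be a point of $\mathcal X$ nearest to $x$, and let $q(x)$ be a subgradient at $x$ of the distance to $\mathcal X$. Then $\lVert q(x)\rVert_*\le1$, and $\langle q(x),x-u\rangle\ge\lVert x-\pi(x)\rVert$ for $u\in\mathcal X$. Hence, for $\lVert z\rVert_*\le1$ and $u\in\mathcal X$,
\begin{equation}\label{proj}
\langle z,\pi(x)-u\rangle\le\langle z+q(x),x-u\rangle .
\end{equation}

Our methods are indexed by a non-decreasing function $\psi:(0,\infty)\to[1,\infty]$, which trades the objective gap against the violation. Write $\psi^{-1}(\Lambda)=\inf\{s>0:\psi(s)\ge\Lambda\}$, with $\inf\emptyset=\infty$. Given $\delta>0$, define
\begin{gather*}
\lambda(t)=\begin{cases}2\psi(t/\delta),&t>0,\\0,&t\le0,\end{cases}\qquad
\Phi(t)=\int_0^t\lambda(s)\,ds,\\
F(x)=f(x)+\Phi(g(x)).
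\end{gather*}
Since $\lambda$ is non-decreasing, whenever $\lambda(t)$ and $\lambda(\beta)$ are finite,
\begin{equation}\label{tangent}
\Phi(t)-\Phi(\beta)\le\lambda(t)(t-\beta).
\end{equation}

\section{Constrained Optimization \\ with Unknown Distance}

Algorithm~\ref{alg_search} looks for the solution in the form $v/s$, where $v\in\mathcal B$ and $s$ plays the role of $1/R$. A cut whose depth is proportional to the unknown distance is linear in the pair $(s,v)$. The vector $v$ is chosen by minimizing $d$, and the scalar $s$ by a weighted bisection. The number of steps needed to find the scale is then added to the number needed to find the direction, instead of multiplying it.

We use the conventions $\min\emptyset=\infty$ and $0/\lVert0\rVert_*=0$, and we set $G^i=\nabla g(y^i)$ if $\lambda_i=\infty$.

\begin{algorithm}[H]
\caption{Joint Search for Scale and Direction}\label{alg_search}
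\begin{algorithmic}[1]
\Procedure{Search}{$N,\psi$}
\State $\gamma\gets10\sqrt{\omega/N}$, \ $\tau\gets\gamma^2/12$, \ $\delta\gets4\gamma$
\State $Q_0\gets[0,e^{N/20}]\times\mathcal B$
\For{$i\gets0,N-1$}
\State $D_i(s)\gets\min\{d(v):(s,v)\in Q_i\}$
\State $Z_i\gets\int e^{-D_i(s)/\tau}ds$; leave the loop if $Z_i=0$
\State $s_i\gets$ median of the density $e^{-D_i(s)/\tau}/Z_i$
\State $v^i\gets\arg\min\{d(v):\exists s\ (s,v)\in Q_i\}$
\State $x^i\gets v^i/s_i$, \ $y^i\gets\pi(x^i)$, \ $\lambda_i\gets\lambda(g(y^i))$
\State $G^i\gets\big(\nabla f(y^i)+\lambda_i\nabla g(y^i)\big)/(1+\lambda_i)$
\State $a^i\gets\frac12\big(G^i/\lVert G^i\rVert_*+q(x^i)\big)$
\State $Q_{i+1}\gets\{(s,v)\in Q_i:\langle a^i,v-sx^i\rangle\le-\gamma\}$
\EndFor
\State\Return a point $\hat x=y^i$ with the least $F(y^i)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Each iteration makes one oracle call, the first one at $y^0=0$. The algorithm is not given $M$, $R$ or $\Lambda$. As for normalized subgradient steps \cite{Nesterov}, we first show that some cut nearly reaches the solution. The proof is a weighted volume argument in the style of the center of gravity method \cite{NY}.

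\begin{lemma}\label{lem_search}
Let $|\ln R|\le N/20$ and $\lVert u\rVert\le R$. Then some iteration of Algorithm~\ref{alg_search} satisfies $\langle a^i,x^i-u\rangle\le2\gamma R$.
\end{lemma}

\begin{IEEEproof}
We have $\lVert a^i\rVert_*\le1$. For $N<10$ the iteration $i=0$ will do, because $x^0=0$ and $2\gamma\ge1$. Let $N\ge10$.

We first show that $Z_i$ decreases geometrically. Let $\nu$ be the probability measure with density $e^{-D_i/\tau}/Z_i$, and put $U=(D_i-d(v^i))/\tau$. The set $Q_i$ is convex and compact, so $U$ is convex, non-negative, and vanishes at some $s^\circ$. Thus $U((s+s^\circ)/2)\le U(s)/2$, and a change of variable gives
$$\int e^{-U(s)/2}\,ds\le2\int e^{-U(s)}\,ds .$$
Equivalently, $\int e^{U/2}d\nu\le2$. By Markov's inequality,
$$\nu\{U>5\}\le2e^{-5/2}<1/6 .$$

Since $s_i$ is the median, the set $T=\{s:(s-s_i)\langle a^i,x^i\rangle\le0\}$ has $\nu(T)\ge1/2$. If $s\in T$ and $(s,v)\in Q_{i+1}$, then
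$$\langle a^i,v-v^i\rangle=\langle a^i,v-sx^i\rangle+(s-s_i)\langle a^i,x^i\rangle\le-\gamma,$$
so $\lVert v-v^i\rVert\ge\gamma$. The point $v^i$ minimizes $d$ over a convex set containing $v$. Strong convexity therefore gives
$$d(v)\ge d(v^i)+\gamma^2/2=d(v^i)+6\tau .$$
Hence $D_{i+1}\ge D_i+\tau$ on $T\cap\{U\le5\}$, a set of $\nu$-measure at least $1/3$. Elsewhere $D_{i+1}\ge D_i$. It follows that
\begin{equation}\label{decay}
Z_{i+1}\le\Big(1-\frac{1-e^{-1}}3\Big)Z_i\le e^{-0.23}Z_i .
\end{equation}

Suppose now that $\langle a^i,x^i-u\rangle>2\gamma R$ at every iteration. For $s\in[1/(2R),1/R]$ the pair $(s,su)$ lies in $Q_0$ and satisfies every cut. The loop is therefore never left early, and
$$Z_N\ge\frac{1}{2R}\,e^{-\omega/(2\tau)}=\frac{e^{-0.06N}}{2R}\ge\frac{e^{-0.11N}}2 .$$
On the other hand, $Z_0=e^{0.05N}$ and (\ref{decay}) give $Z_N\le e^{-0.18N}$. Thus $e^{0.07N}\le2$, which is false for $N\ge10$.
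\end{IEEEproof}

\begin{lemma}\label{lem_penalty}
Let (\ref{mult}) hold, let $H>0$ satisfy $\psi(H)<\infty$, and put $\beta=\delta H$. If $F(x)\le f_*+\beta+\Phi(\beta)$, then
\begin{equation}\label{bounds}
\begin{gathered}
f(x)-f_*\le3\delta H\psi(H),\\
g(x)\le3\delta\max\{H,\psi^{-1}(\Lambda)\}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first bound follows from $\Phi\ge0$, $\Phi(\beta)\le2\beta\psi(H)$ and $\psi\ge1$.

For the second, put $b=\delta\max\{H,\psi^{-1}(\Lambda)\}$ and suppose that $t=g(x)>b$. On $(b,t]$ we have $\lambda\ge2\Lambda$, so
$$\Phi(t)\ge\Phi(\beta)+2\Lambda(t-b).$$
As $F(x)$ is finite, so is $\Lambda$. The hypothesis and (\ref{mult}) now give $2\Lambda(t-b)-\Lambda t\le\beta\le\Lambda b$, that is, $t\le3b$.
\end{IEEEproof}

\begin{theorem}\label{th_upper}
Let the problem belong to $\mathcal P(R,\Lambda)$, where $|\ln R|\le N/20$ and $\psi(MR)<\infty$. Then the output of Algorithm~\ref{alg_search} satisfies
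\begin{gather*}
f(\hat x)-f_*\le120\sqrt{\omega/N}\;MR\,\psi(MR),\\
g(\hat x)\le120\sqrt{\omega/N}\,\max\{MR,\psi^{-1}(\Lambda)\}.
\end{gather*}
\end{theorem}

\begin{IEEEproof}
Put $\beta=\delta MR$, so that $\lambda(\beta)<\infty$. By Lemma~\ref{lem_search} with $u=x_*$, inequality (\ref{proj}) and $\lVert G^i\rVert_*\le M$, some iteration has
$$\langle G^i,y^i-x_*\rangle\le4\gamma MR=\beta .$$
If $\lambda_i=\infty$, this gives $g(y^i)\le\beta$ and so $\lambda_i\le\lambda(\beta)$, a contradiction. Thus $\lambda_i$ is finite. By convexity and $g(x_*)\le0$,
$$f(y^i)-f_*+\lambda_ig(y^i)\le(1+\lambda_i)\beta .$$
Together with (\ref{tangent}) this yields $F(\hat x)\le F(y^i)\le f_*+\beta+\Phi(\beta)$. Apply Lemma~\ref{lem_penalty} with $H=MR$.
\end{IEEEproof}

The budget need not be known in advance. If the algorithm is run with budgets $1,2,4,\dots$, then after $N$ calls the last completed run has had a budget of at least $N/4$.

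\section{Lower Bound}

We call the setup \emph{Euclidean} if the norm is Euclidean, $\mathcal X=E$, $M=1$ and $n\ge4N+5$.

We construct two linear programs that a method can hardly tell apart. In both, the objective can be decreased at the cost of a small violation. In one of them the violation can be removed by a long move in a hidden direction, so the decrease is required. In the other it cannot be removed. The direction is hidden by random signs, as in the unconstrained lower bounds of \cite{NY}, \cite{BGP}.

\begin{theorem}\label{th_lower}
Consider a randomized method in the Euclidean setup, and let $\sigma\ge0$ and $R>0$.

(a) On some problem in $\mathcal P_\sigma(R,1)$ its expected error is at least $R/(6\sqrt N)$.

(b) If $2\le L\le\sqrt N$ and $R\ge2L\sigma$, there are linear programs $\mathsf A\in\mathcal P_\sigma(L\sigma,L)$ and $\mathsf B\in\mathcal P_\sigma(R,1)$ on which its errors satisfy
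\begin{equation}\label{two}
\mathbb E\,\err_{\mathsf A}+\frac1L\,\mathbb E\,\err_{\mathsf B}\ge\frac{R}{23\sqrt N}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $m=4(N+1)$. Write $x=(z,y)\in\mathbb R\times\mathbb R^m$ and ignore any further coordinates. Draw $\xi$ uniformly from $\{-1,1\}^m$ and put
$$h(y)=\max_j\xi_jy_j .$$
All functions below depend on $\xi$ only through $h$. It suffices to prove the bounds on average over $\xi$.

To evaluate $h(y)$, scan the indices in decreasing order of $|y_j|$, breaking ties by index, and stop at the first $j$ with $\xi_jy_j\ge0$. Then $h(y)=|y_j|\ge0$, and we use $\xi_j$ times the $j$th unit vector as the subgradient. If there is no such $j$, we say that the scan fails and use any active piece. We also scan the output of the method, so there are at most $N+1$ scans.

The answers depend only on the signs examined so far. Hence each newly examined sign stops the current scan with conditional probability at least $1/2$. The expected number of distinct signs examined is thus at most $2(N+1)=m/2$. A failed scan examines all $m$ signs. By Markov's inequality, the event $\Omega$ that no scan fails has probability at least $1/2$.

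(a) Take $f=\max\{h(y),-R/\sqrt m\}$ and $g\equiv-\sigma$. The point $(0,-R\xi/\sqrt m)$ is a solution of norm $R$. On $\Omega$ the error is at least $R/\sqrt m$, and $2\sqrt m\le6\sqrt N$.

(b) Put $b=R/(4\sqrt m)$ and $z_{\mathsf B}=L(\sigma+b)$. Both problems have the objective $f=-z$. Their constraints are
\begin{align*}
g_{\mathsf B}(x)&=\max\{z/L-\sigma+h(y)/2,\ z-z_{\mathsf B}\},\\
g_{\mathsf A}(x)&=\max\{g_{\mathsf B}(x),\ z/L-\sigma\}.
\end{align*}
Both are $1$-Lipschitz and equal $-\sigma$ at the origin.

In $\mathsf A$, the point $(L\sigma,0)$ is feasible and $f+Lg_{\mathsf A}\ge-L\sigma$ everywhere. Hence $\mathsf A\in\mathcal P_\sigma(L\sigma,L)$.

In $\mathsf B$, the point $(z_{\mathsf B},-2b\xi)$ is feasible and $f+g_{\mathsf B}\ge-z_{\mathsf B}$ everywhere. Since $L\le\sqrt m/2$, we have $z_{\mathsf B}\le R/2+R/8$. Also $\lVert2b\xi\rVert=R/2$, so the norm of this point is below $R$. Hence $\mathsf B\in\mathcal P_\sigma(R,1)$.

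We have $g_{\mathsf A}\ge g_{\mathsf B}$, with equality where $h(y)\ge0$. At such points the answer of the oracle of $\mathsf B$ is valid for $\mathsf A$, and we let the oracle of $\mathsf A$ return it. Run the method on both problems with the same random choices, and define $\Omega$ by the run on $\mathsf B$. On $\Omega$ the runs coincide, and their common output $(\hat z,\hat y)$ satisfies
$$\err_{\mathsf A}+\frac{\err_{\mathsf B}}L\ge\Big(\frac{\hat z}L-\sigma\Big)+\frac{z_{\mathsf B}-\hat z}L=b .$$
Errors are non-negative, so the expectation is at least $b/2=R/(16\sqrt{N+1})\ge R/(23\sqrt N)$.
\end{IEEEproof}

For $\sigma=0$ the starting point already solves $\mathsf A$. A method that does well on $\mathsf B$ must leave that point and violate the constraint.

\section{The Price of Adaptivity}

Let $M=1$. Take any non-empty set $\mathcal S$ of pairs $p=(R,\Lambda)$ with $R>0$ and $\Lambda\in[1,\infty]$, and prescribe a target error $\e(p)>0$ for each of them. We ask by what factor the targets must be relaxed for one method to meet them all. Define
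\begin{equation}\label{Gamma}
\Gamma=\sup_{p,p'\in\mathcal S}\ \frac{R'}{\sqrt N}\,
\min\bigg\{\frac1{\e(p)},\ \frac{\min\{\Lambda,\sqrt N\}}{\e(p')}\bigg\},
\end{equation}
where $p=(R,\Lambda)$ and $p'=(R',\Lambda')$.

\begin{theorem}\label{th_main}
(a) Let $\Gamma<\infty$ and $|\ln R|\le N/20$ on $\mathcal S$. For any norm and any $\mathcal X$, there is a deterministic method whose error is at most $120\sqrt\omega\,\Gamma\e(p)$ on $\mathcal P(p)$ for all $p\in\mathcal S$.

(b) Consider the Euclidean setup. Let $\sigma=0$, or let $\sigma>0$ and $\sigma\Lambda\le R$ on $\mathcal S$. If a randomized method has expected error at most $\kappa\e(p)$ on $\mathcal P_\sigma(p)$ for all $p\in\mathcal S$, then $\kappa\ge\Gamma/46$.
\end{theorem}

\begin{IEEEproof}
(a) Put $c(p)=\Gamma\sqrt N\e(p)$. By (\ref{Gamma}), all $p,p'\in\mathcal S$ satisfy
\begin{equation}\label{either}
R'\le c(p)\quad\text{or}\quad\min\{\Lambda,\sqrt N\}R'\le c(p').
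\end{equation}
Taking $p'=p$ gives $R\le c(p)$. Define
$$\psi(s)=\sup\big(\{1\}\cup\{\Lambda:\ p=(R,\Lambda)\in\mathcal S,\ c(p)<s\}\big).$$
Then every $p=(R,\Lambda)\in\mathcal S$ satisfies
\begin{equation}\label{fit}
\psi^{-1}(\Lambda)\le c(p),\qquad\min\{\psi(R),\sqrt N\}R\le c(p).
\end{equation}
The first inequality holds by definition. For the second, apply (\ref{either}) to the pairs $(\tilde p,p)$ with $c(\tilde p)<R$, and use $R\le c(p)$.

Run Algorithm~\ref{alg_search} with this $\psi$. Put $\bar R=\psi^{-1}(\sqrt N)$ and
$$\Delta=\max\{f(\hat x)-f(0),\ g(\hat x)\}.$$
Return $0$ if $\Delta>2\bar R$, and $\hat x$ otherwise. On $\mathcal P(p)$, Lipschitz continuity gives $\err(0)\le R$ and $|\Delta-\err(\hat x)|\le R$.

If $\psi(R)<\sqrt N$, then $R\le\bar R$. The point $0$ is then returned only when $\err(\hat x)>R$, so the error is at most $\err(\hat x)$. By Theorem~\ref{th_upper} and (\ref{fit}), this is at most $120\sqrt{\omega/N}\,c(p)$.

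If $\psi(R)\ge\sqrt N$, then $R\ge\bar R$, and the error is at most $3R$ in either case. By (\ref{fit}), $3R\le3c(p)/\sqrt N$.

(b) Fix $p,p'$, let $L=\min\{\Lambda,\sqrt N\}$, and let $t$ be their term in (\ref{Gamma}). Theorem~\ref{th_lower}(a) gives $R\le6\kappa\sqrt N\e(p)$ and $R'\le6\kappa\sqrt N\e(p')$. Hence $t\le12\kappa$ if $R'\le2R$ or $L\le2$.

Otherwise $L>2$ and $R'>2R\ge2L\sigma$. Theorem~\ref{th_lower}(b), with $R'$ in place of $R$, supplies $\mathsf A\in\mathcal P_\sigma(p)$ and $\mathsf B\in\mathcal P_\sigma(p')$. By (\ref{two}),
$$2\kappa\max\{\e(p),\ \e(p')/L\}\ge\frac{R'}{23\sqrt N},$$
that is, $t\le46\kappa$.
\end{IEEEproof}

We first take as the target the error of a method that knows $R$.

\begin{corollary}
Consider the Euclidean setup with $1\le\rho\le e^{N/20}$. Let $\kappa_*$ be the infimum of all $\kappa$ such that one method has expected error at most $\kappa R/\sqrt N$ on the class below for every $R\in[1,\rho]$. Then $\Gamma/46\le\kappa_*\le120\Gamma$, where
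$$\Gamma=\begin{cases}
\min\{\rho,\Lambda,\sqrt N\}&\text{for }\mathcal P(R,\Lambda),\ \Lambda\in[1,\infty]\text{ fixed},\\
\min\{\sqrt\rho,\sqrt N\}&\text{for }\mathcal P_1(R,\infty).
\end{cases}$$
\end{corollary}

\begin{IEEEproof}
Take $\e(p)=R/\sqrt N$. The terms in (\ref{Gamma}) become $\min\{R'/R,\Lambda,\sqrt N\}$. In the first case they are largest for $R=1$, $R'=\rho$. In the second case (\ref{slater}) lets us take $\Lambda=R$, and they are largest for $R=\sqrt\rho$, $R'=\rho$.
\end{IEEEproof}

Unconstrained problems belong to $\mathcal P(R,1)$, so their price is an absolute constant. The next statement concerns a strictly feasible start. Its margin is read off the first oracle call, so the method needs no information about the problem.

\begin{corollary}
Let $\varphi=(1+\sqrt5)/2$.

(a) Let $M$ be arbitrary, $\sigma=-g(0)>0$, $\lVert x_*\rVert\le R$ and $|\ln R|\le N/20$. Algorithm~\ref{alg_search} with $\psi(s)=\max\{1,s/\sigma\}^{\varphi-1}$ gives
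$$\err(\hat x)\le120\sqrt{\omega/N}\;MR\,\max\{1,MR/\sigma\}^{\varphi-1}.$$

(b) In the Euclidean setup, let $1\le a<\varphi$. If a randomized method has expected error at most $\kappa R^a/\sqrt N$ on $\mathcal P_1(R,\infty)$ for all $R\in[1,N]$, then
$$\kappa\ge\tfrac1{46}N^{(1+a-a^2)/(2a)},$$
and the exponent of $N$ is positive.
\end{corollary}

\begin{IEEEproof}
(a) By (\ref{slater}), Theorem~\ref{th_upper} applies with $\Lambda=\max\{1,MR/\sigma\}$. If $\Lambda=1$, then $\psi^{-1}(\Lambda)=0$. Otherwise, since $1/(\varphi-1)=\varphi$,
$$\psi^{-1}(\Lambda)=\sigma\Lambda^\varphi=MR\,\psi(MR).$$

(b) Put $R=\sqrt N$ and $R'=R^{(a+1)/a}\le N$. Apply Theorem~\ref{th_main}(b) with $\sigma=1$, $p=(R,R)$ and $p'=(R',R')$. Their term in (\ref{Gamma}) is
$$\min\{R'R^{-a},\ R\,(R')^{1-a}\}=R^{(1+a-a^2)/a}.$$
\end{IEEEproof}

Finally, we allow the bound to depend on the multiplier in an arbitrary way.

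\begin{corollary}\label{cor_mult}
Let $C:[1,\infty)^2\to(0,\infty)$. Suppose that for every $N$, in the Euclidean setup, some randomized method has expected error at most $C(R,\Lambda)/\sqrt N$ on $\mathcal P_0(R,\Lambda)$ for all $1\le R\le e^{N/20}$ and $1\le\Lambda<\infty$. Then, for all $R,\Lambda\ge1$,
$$\Lambda>46\,C(R,1)/R\quad\Longrightarrow\quad C(1,\Lambda)\ge R/46 .$$
\end{corollary}

\begin{IEEEproof}
Take $N\ge\max\{\Lambda^2,20\ln R\}$, $p=(1,\Lambda)$ and $p'=(R,1)$. Theorem~\ref{th_main}(b) with $\kappa=1$ gives
$$\min\{R/C(1,\Lambda),\ \Lambda R/C(R,1)\}\le46 .$$
\end{IEEEproof}

Letting $R\to\infty$ shows that $C$ cannot be independent of $\Lambda$ and that $C(R,1)$ cannot be $O(R)$. More generally, $C(R,1)\le R\psi(R)$ forces
$$C(1,\Lambda)\ge\psi^{-1}(\Lambda/46)/46$$
whenever $\psi^{-1}(\Lambda/46)>1$. Theorem~\ref{th_upper} attains
$$C(R,\Lambda)=120\max\{R\psi(R),\ \psi^{-1}(\Lambda)\}.$$
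Thus the best dependence on $\Lambda$ that can accompany $R^{1+\theta}$, $\theta>0$, is of order $\Lambda^{1/\theta}$. The best that can accompany $R\ln(eR)$ is $e^{\Theta(\Lambda)}$.

\section{Stochastic Mirror Descent}

Algorithm~\ref{alg_search} stores all its cuts. At a logarithmic loss, the same trade-off is reached by an MD method that stores a few vectors, uses no values of $f$, and tolerates noise.

In this section the oracle returns the exact value $g(x)$, a non-random number $M(x)>0$, and random vectors $\widetilde\nabla f(x)$, $\widetilde\nabla g(x)$ of conjugate norm at most $M(x)$. Their expectations given the past are subgradients at $x$. No global bound on $M(x)$ is needed. We take $\psi$ finite-valued and write
$$\mathrm{Mirr}_v(z)=\arg\min_{u\in\mathcal B}\{\langle z-d'(v),u\rangle+d(u)\}.$$

The method mixes the two subgradients, as in soft switching \cite{Soft}, and treats scale and direction separately, as in \cite{CO}.

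\begin{algorithm}[H]
\caption{Mirror Descent with Growing Radius}\label{alg_md}
\begin{algorithmic}[1]
\Procedure{GrowingMD}{$N,\psi,\alpha$}
\State $W\gets\sqrt{\omega N}+\sqrt{2N\ln(2N^2/\alpha)}$, \ $\delta\gets16W/N$
\State $r\gets1$, \ $v^0\gets0$, \ $A\gets0$
\For{$i\gets0,N-1$}
\State $x^i\gets rv^i$, \ $y^i\gets\pi(x^i)$, \ $\lambda_i\gets\lambda(g(y^i))$
\State $M_i\gets M(y^i)$, \ $h_i\gets1/\big((1+\lambda_i)M_i\big)$
\State $a^i\gets\frac12\big(h_i\widetilde\nabla f(y^i)+h_i\lambda_i\widetilde\nabla g(y^i)+q(x^i)\big)$
\State $v^{i+1}\gets\mathrm{Mirr}_{v^i}\big(\sqrt{\omega/N}\,a^i\big)$, \ $A\gets A+a^i$
\If{$\lVert A\rVert_*\ge6W$}
\State $r\gets2r$, \ $v^{i+1}\gets0$, \ $A\gets0$
\EndIf
\EndFor
\State\Return $\bar x=\sum_ih_iy^i\big/\sum_ih_i$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th_stoch}
Let $R\ge1$, $\lVert x_*\rVert\le R$ and $\alpha\in(0,1)$, and let (\ref{mult}) hold. With probability at least $1-\alpha$, the output of Algorithm~\ref{alg_md} satisfies (\ref{bounds}) with $\delta=16W/N$ and
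$$H=\bar MR\log_2(4R),\qquad\text{where}\quad\frac N{\bar M}=\sum_{i=0}^{N-1}\frac1{M_i}.$$
\end{theorem}

\begin{IEEEproof}
Let $\bar a^i$ be the expectation of $a^i$ given the past, and let $\zeta^i=\bar a^i-a^i$. The quantities $x^i$, $\lambda_i$ and $h_i$ are determined by the past, so $\lVert a^i\rVert_*\le1$ and $\lVert\zeta^i\rVert_*\le1$. Put $W_0=\sqrt{2N\ln(2N^2/\alpha)}$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\alpha$,
$$-\sum_i\langle\zeta^i,x_*\rangle\le RW_0\quad\text{and}\quad\sum_{i\in J}\langle\zeta^i,v^i\rangle\le W_0$$
for all intervals $J$ of indices. We work on this event.

Let $J_0,\dots,J_K$ be the non-empty intervals on which $x^i$ is formed with $r=2^0,\dots,2^K$, and put $A_k=\sum_{i\in J_k}a^i$. Then $\lVert A_k\rVert_*\le6W+1\le7W$ for all $k$, and $\lVert A_k\rVert_*\ge6W$ for $k<K$. With $\eta=\sqrt{\omega/N}$, the standard MD inequality \cite{BT} states that for every $u\in\mathcal B$
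$$\sum_{i\in J_k}\langle a^i,v^i-u\rangle\le\frac{d(u)}\eta+\frac\eta2\sum_{i\in J_k}\lVert a^i\rVert_*^2\le\sqrt{\omega N}.$$
Choosing $u$ to minimize $\langle A_k,u\rangle$, we obtain
$$\sum_i\langle\bar a^i,x^i-x_*\rangle\le RW+\sum_{k=0}^K\big(2^kW-(2^k-R)\lVert A_k\rVert_*\big).$$

The $k$th summand is at most $2^k(W-\lVert A_k\rVert_*/2)$, plus $7RW$ if $2^k<2R$. The first expression is at most $-2^{k+1}W$ for $k<K$ and at most $2^KW$ for $k=K$, so its sum over $k$ is at most $W$. The extra term occurs at most $\log_2(4R)$ times. Since $R\ge1$,
$$\sum_i\langle\bar a^i,x^i-x_*\rangle\le8WR\log_2(4R).$$

Put $\beta=\delta H$. By (\ref{proj}), convexity and $g(x_*)\le0$,
\begin{gather*}
\sum_ih_i\big(f(y^i)-f_*+\lambda_ig(y^i)\big)\le16WR\log_2(4R)\\
=\beta\sum_i\frac1{M_i}=\beta\sum_ih_i(1+\lambda_i).
\end{gather*}
With (\ref{tangent}) this gives
$$\sum_ih_i\big(F(y^i)-f_*-\beta-\Phi(\beta)\big)\le0 .$$
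The function $\Phi$ is convex and non-decreasing, so $F$ is convex. Therefore $F(\bar x)\le f_*+\beta+\Phi(\beta)$, and Lemma~\ref{lem_penalty} applies.
\end{IEEEproof}

The steps use only the local bounds $M_i$, and the estimate contains their harmonic mean. This partly answers the question in \cite{Bayandina} about high probability bounds for adaptive steps. The answer is partial because the oracle has to supply the bounds $M_i$.

\section{Conclusion}

For non-smooth convex problems in high-dimensional Euclidean spaces, with $|\ln R|\le N/20$, we found up to an absolute constant which worst-case error bounds can be met without knowing the distance $R$ to the solution. One functional constraint raises the price from a constant to a power of the uncertainty in $R$, up to the trivial limit $\sqrt N$, even with an exact oracle and a strictly feasible start. Two questions remain open: whether Theorem~\ref{th_upper} can be matched with the memory of Algorithm~\ref{alg_md}, and which logarithmic factors are necessary under noise.

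\end{document}
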